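# Rotation with Skipping: Tight Trade-offs Between Memory, Probes and Balance for Consistent Hashing on Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

The rotation used by Shrivastava & Li (2014a) to densify one permutation hashing is the same map as the ring of *consistent hashing*. A set of n elements is stored once, and any hash value then costs one successor search. The drawback is that elements are selected with unequal frequencies. This overloads servers in one application and puts a floor under the variance in the other.

We determine the cost of reducing this imbalance in the *ring model*. There each element owns M points, placed independently of the set, and a lookup makes T adaptive successor probes on average. For M, T ≤ n^{1/5} and a universe of size at least n^5, and up to a constant factor in T, the best peak-to-average load ratio is

$$1+\Theta\left(\frac1T\min\Big\{1,\sqrt{\tfrac{\log n}{M}}\Big\}\right),$$

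and the best root-mean-square imbalance is Θ(1/(T√M)). The upper bounds come from a new scheme, *rotation with skipping*, analyzed with fully random hash functions. The lower bounds hold for every consistent assignment rule in the model.

The same results give the optimal variance floor for resemblance estimation in this model. For unrestricted data structures we prove a weaker lower bound in the cell-probe model.

## 1. Introduction

Many systems must choose an element of a set so that the choice is nearly uniform and rarely changes when the set changes. In similarity search the set is a document and the chosen element is a hash value. In distributed storage the set consists of servers, and the chosen server is responsible for a key. We ask how uniform the choice can be when the set is stored compactly and each choice must be made quickly.

### 1.1. Consistent Hashing and Minwise Hashing

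Let U be a universe of u names. A *scheme* draws a seed ω independently of the input. The seed specifies a distribution on *keys* and, for each key j, a total order ≺_j on U. For nonempty S ⊆ U, let h_j(S) be the first element of S in that order. These are exactly the rules that depend only on the current set and under which adding a server moves keys only to that server (Karger et al., 1997).

The *load* of x ∈ S is L_x(S) = Pr_j(h_j(S) = x). We measure imbalance by

$$\mathrm{peak}(S)=|S|\max_{x\in S}L_x(S)-1,\qquad \sigma^2(S)=\frac1{|S|}\sum_{x\in S}\big(|S|L_x(S)-1\big)^2 .$$

Both quantities depend on ω.

Giving each key an independent uniform order yields minwise hashing (Broder, 1997), also known as rendezvous hashing (Thaler & Ravishankar, 1998). It is perfectly balanced, but a lookup scans the whole set.

### 1.2. Rotation and the Ring

One permutation hashing (Li et al., 2012) permutes U, cuts it into bins, and keeps the first element of S in each bin. Shrivastava & Li (2014a) fill an empty bin from the next nonempty bin in circular order. Their j-th hash therefore identifies the first element of S met by walking around a circle from the start of bin j.

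This is the ring of Karger et al. (1997). The load of an element is essentially the length of the gap before it, so σ² does not tend to zero as keys are added.

### 1.3. Earlier Remedies

On the ring, peak ε can be reached with O(ε^{-2} log n) points per server ("virtual nodes") and one probe. It can also be reached with one point per server and O(1/ε) probes (Appleton & O'Reilly, 2015).

Later densification schemes randomize the search for a nonempty bin or the choice within it (Shrivastava & Li, 2014b; Shrivastava, 2017; Li et al., 2019). Other sketches avoid the variance floor by computing and storing all k hash values (Dahlgaard et al., 2017; Christiani, 2020).

Several methods improve balance by changing the problem. Jump hashing requires consecutively numbered servers (Lamping & Veach, 2014). AnchorHash depends on the history of updates (Mendelson et al., 2021). Bounded-load hashing lets the assignment of a key depend on the other keys (Mirrokni et al., 2018). Our bounds do not concern these variants.

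### 1.4. Limitation of the Existing Results

The two ring remedies each spend at least 1/ε on memory per server or on probes. To our knowledge, it was not known whether this is necessary. Nor was it known whether carefully chosen orders could give almost perfect balance at constant cost. We answer these questions in the following model.

**The ring model.** Given ω, each name owns at most M points on a collection of circles, and no point has two owners. The placement is arbitrary but does not depend on S. Points owned by members of S are *occupied*.

A *probe* specifies a starting point and a direction. It returns the next occupied point and its owner, or reports that the circle has none. A lookup knows ω, j and |S|, chooses its probes adaptively, computes for free, and must output h_j(S). An *(M,T)-scheme at size n* uses at most T probes in expectation over ω and j, for every S with n/2 ≤ |S| ≤ 2n.

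The model includes both ring remedies. It also includes densification by searching bins, since a bin is an arc and scanning it takes one probe more than its occupancy.

### 1.5. Our Proposal: Rotation with Skipping

We send T walkers around M circles and let each walker ignore most of the points it passes. Put

$$\varepsilon^*(M,T)=\frac1T\min\Big\{1,\sqrt{\tfrac{\ln n}{M}}\Big\}.$$

For M, T ≤ n^{1/5}, our scheme has peak O(ε*) and Eσ² = O(1/(MT²)), using O(T) probes (Theorem 1). For u ≥ n^5, no scheme in the ring model does better (Theorems 2 and 3).

| Scheme with peak ε | Points per server | Probes |
|---|---|---|
| Virtual nodes | O(ε^{-2} log n) | 1 |
| Multi-probe | 1 | O(1/ε) |
| Rotation with skipping | any M ≥ log n | O(1 + ε^{-1}√(log n / M)) |

Within this model and range, both earlier remedies are optimal endpoints of the trade-off. Using up to log n points per server saves at most a constant factor in probes. For n^{-1/4} ≤ ε ≤ 1/ln n, the least possible value of max{M,T} is

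$$\Theta\big((\varepsilon^{-2}\log n)^{1/3}\big),$$

which improves the exponent of 1/ε from 1 to 2/3.

Section 4 gives the consequences for resemblance estimation, and Section 5 treats arbitrary data structures. Throughout, n is sufficiently large, and c and C are positive absolute constants whose values may change.

## 2. The Proposed Hashing Method

Fix integers M ≥ 1 and T ≥ 2. We assume fully random hash functions and treat positions as real numbers.

1. The seed gives each name an independent uniform point on each of M circles of circumference 1.
2. A key starts T walkers, each at an independent uniform point of an independent uniform circle. They move clockwise at unit speed.
3. Whenever a walker passes a point, a coin succeeds with probability 1/T. Coins are indexed by the key, walker, name and lap, and are independent.
4. The score of a name is the first time that one of its coins succeeds. The key orders names by score.

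The key distribution is that of the starting points and coins. The orders do not depend on S or its size.

The intuition for the coins is as follows. Without them, the winner lies within distance about 1/(nT) of a starting point. Two points that close together compete for most of their keys. With the coins, a nearby point removes only about a 1/T fraction of another point's keys.

**Theorem 1.** *For every nonempty S, a lookup uses 2T − 1 probes in expectation. If M, T ≤ n^{1/5} and n/2 ≤ |S| ≤ 2n, then*

$$\Pr_\omega\big(\mathrm{peak}(S)\le C\varepsilon^*(M,T)\big)\ge1-n^{-3},\qquad E_\omega\,\sigma^2(S)\le\frac{C}{MT^2}.$$

**Proof.** Probe once for each walker. Then examine the passes over occupied points in time order, probing again after each failed coin. The expected number of failures is T − 1, which gives the probe count.

Let N = |S| and q = 1 − 1/T. Given the seed, let G(t) be the probability that one walker has no success on S by time t. Fix x ∈ S. For a walker reaching the point of x on circle m at time t, let b_m(t) count its earlier passes over occupied points. Summing over the T possible winning walkers gives

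$$L_x(S)=\frac1M\sum_{m=1}^M\int_0^\infty q^{b_m(t)}\,G(t)^{T-1}\,dt. \tag{1}$$

*Truncation.* Let t ≤ 1 and condition on the starting points. A name is passed r ≤ T times by time t, where Er = Tt. It succeeds with probability 1 − q^r ≥ r/(2T). Different names are conditionally independent, so

$$E\,G(t)^T\le e^{-Nt/2}. \tag{2}$$

Set t₀ = 20(ln N)/N. With probability at least 1 − N^{-8}, we have G(t₀)^T ≤ N^{-2}. This bounds the contribution of t > t₀ to (1).

*Replacing G.* For t ≤ t₀ we have EG(t) = (1 − t/T)^N. Moving one of the NM occupied points changes G(t) by at most t/(MT). The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr\big(T|G(t)-EG(t)|>t_0\sqrt{10N\ln N}\big)\le2N^{-20}.$$

The function TG is N-Lipschitz, so a grid of spacing N^{-2} makes this bound uniform in t, with additional error O(1/N). Also, |a^{T−1} − b^{T−1}| ≤ T|a − b| on [0,1]. Hence, with probability 1 − O(N^{-8}), every x ∈ S satisfies

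$$NL_x(S)=\frac1M\sum_mY_m+O(N^{-2/5}),\qquad Y_m=N\int_0^{t_0}q^{b_m(t)}e^{-qNt}\,dt. \tag{3}$$

*The sum.* For fixed x the Y_m are independent and identically distributed, and b_m(t) is binomial with parameters N − 1 and t. Thus E q^{b_m(t)} = (1 − t/T)^{N−1}, which gives EY_m = 1 + O(1/N).

Write Y_m = y₀ − D_m, where y₀ = N∫₀^{t₀} e^{−qNt} dt ≤ 1 + 2/T and D_m ≥ 0. By (3), the peak is O(1/T). Since 1 − q^b ≤ b/T, Minkowski's inequality gives

$$(ED_m^2)^{1/2}\le\frac1T\int_0^\infty(1+s)e^{-s/2}\,ds=\frac6T.$$

The average of M independent copies of a nonnegative variable D falls below its mean by a with probability at most exp(−Ma²/(2ED²)) (Maurer, 2003). Take a = (6/T)√(10 ln N/M) and a union bound over x. This gives peak at most a + O(N^{-2/5}), with failure probability O(N^{-4}).

Finally, the variance of the average in (3) is at most 36/(MT²). The event on which (3) fails contributes O(N^{-6}) to Eσ². All error terms are absorbed because 1/(T√M) ≥ n^{-3/10}. ∎

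**Implementation.** Store each circle as a chained table of Θ(N) equal arcs. Resizing the tables changes no assignment, and an update takes O(M) amortized expected time.

For a lookup, advance all walkers by 1/N per round. The work in a round has second moment O(T²). Bound (2) extends to all t, since a complete lap is survived with probability q^{TN} ≤ e^{−N}. Cauchy–Schwarz, summed over the rounds, gives expected lookup time O(T).

## 3. Lower Bounds in the Ring Model

**Theorem 2.** *Let u ≥ n^5 and 1 ≤ M, T ≤ n^{1/5}. Suppose an (M,T)-scheme at size n satisfies Pr_ω(peak(S) ≤ ε) ≥ 0.99 for every S with n/2 ≤ |S| ≤ 2n. Then ε ≥ c ε\*(M,T).*

**Theorem 3.** *For the same range of parameters, every (M,T)-scheme at size n has Eσ²(Q) ≥ c/(MT²), where Q is a uniform n-subset of U and the expectation includes the seed.*

Discard fewer than n names so that n divides u. Let ν be the uniform probability measure on U. All integrals over names are with respect to ν.

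For a fixed seed, the *favorites* F_j of key j are its first u/n names. Define

$$\deg(x)=n\Pr_j(x\in F_j),\qquad\text{so that}\quad \int\deg=1.$$

For every j we have Pr(Q ∩ F_j = ∅) ≥ 1/4. Write T_ω for the expected number of probes on Q, and σ_ω² for E_Q σ²(Q).

The proofs have two parts. A short lookup forces a key's favorites to be neighbors on the circles. Neighbors then compete for keys, so random fluctuations in a server's neighborhood change its load.

### 3.1. Favorites Are Often Neighbors

The *gaps* of Q are the components left after removing its occupied points from the circles. For x ≠ y, let g(x,y) be the probability that x, y ∉ Q and that they own points in a common gap. Put g(x,x) = 0. The function g is symmetric and takes values in [0,1].

**Lemma 1.** *For every x,*

$$\int g(x,y)\,dy\le\frac{2M}{n}. \tag{4}$$

*For any fixed sets B_j ⊆ F_j, with β = nE_j ν(B_j),*

$$n^2E_j\iint_{B_j\times B_j}g\ \ge\ \frac{\beta^2}{16T_\omega}-\frac1n. \tag{5}$$

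**Proof.** Start at a point of x, choose a direction, and list the other names in order of first appearance. The i-th name is reached within the gap only if the first i names are absent from Q. This has probability at most (1 − i/u)^n. Since u^{-1}∑_{i=1}^{u}(1 − i/u)^n ≤ 1/n, summing over points and directions proves (4).

For (5), suppose Q ∩ F_j = ∅ and the lookup makes t < n probes. Some z ∈ Q is never returned. For x ∈ F_j, replacing z by x changes the correct answer to x. Removing z changes no probe result, so x must own a point in one of the at most t gaps crossed by the probes.

We can therefore partition B_j into at most t classes, each sharing a gap. By Cauchy–Schwarz, n² times the measure of distinct pairs in B_j sharing a gap is at least

$$\frac{(n\nu(B_j))^2}{t}-\frac1n.$$

The subtracted term covers the diagonal. The bound also holds for t ≥ n, when it is nonpositive. Average over Q and j, and apply Cauchy–Schwarz once more:

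$$E\left[1\{Q\cap F_j=\emptyset\}\frac{(n\nu(B_j))^2}{t}\right]\ge\frac{(\beta/4)^2}{T_\omega}.\qquad∎$$

### 3.2. Peak Load: Proof of Theorem 2

We delete some neighbors of one random server. This raises its load but hardly changes the distribution of the set, because a typical set already contains many servers with sparse neighborhoods.

Assume ε ≤ 1/2, since otherwise there is nothing to prove. Let A be the multiset in which each name has an independent Poisson multiplicity of mean n/u. We use the Mecke identity (Last & Penrose, 2017):

$$E\sum_{x\in A}\psi(x,A)=n\int E\,\psi(x,A+x)\,dx. \tag{6}$$

Put λ = (1 + ε)/(1 − 100/√n) ≤ 2. Call a server *overloaded* if its load exceeds λ/n. A multiset is *good* if it is nonempty, has no repeated name, and has no overloaded server. Otherwise it is *bad*.

A repeat in A has probability at most n²/u. Chebyshev's inequality for |A| and the hypothesis show that A is bad with probability at most 0.011. By Markov's inequality, we may fix a seed with

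$$\Pr(A\text{ is bad})\le0.04,\qquad T_\omega\le2T.$$

**Step 1: remove names of high degree.** Let H = {x : deg(x) > 100} and B_j = F_j \ H. Then ν(H) ≤ 0.01.

The probability that A ∩ F_j is a single name belonging to H is e^{-1} nE_j ν(F_j ∩ H). On this event the key is served by a member of H. The probability is therefore at most 0.04 + (2/n)E|A ∩ H| ≤ 0.06. Thus β ≥ 1/2 in Lemma 1.

**Step 2: thin one neighborhood.** Set

$$\theta=\min\Big\{1,\sqrt{\tfrac{\ln n}{20M}}\Big\},\qquad b=2M\theta^2,\qquad \eta^2=\frac{(2M+1)e^b}{n}.$$

Then b ≤ 0.1 ln n and η = O(n^{-0.35}).

Draw x from ν, independently of A, and let S = A + x. Obtain S′ from S by deleting each y ∈ A independently with probability θg(x,y). Given x, the surviving part of A is Poisson. Its density relative to the law of A is

$$\Lambda_x(A)=\exp\Big(n\theta\int g(x,y)\,dy\Big)\prod_{y\in A}\big(1-\theta g(x,y)\big).$$

By (6), the density of S′ is Z(A) = n^{-1}∑_{x∈A} Λ_x(A − x). The Poisson generating function gives

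$$E\,\Lambda_x\Lambda_{x'}=e^{v(x,x')},\qquad v(x,x')=n\theta^2\int g(x,y)g(x',y)\,dy.$$

By (4), we have 0 ≤ v ≤ b and ∬v ≤ 2Mb/n.

Expand Z², applying (6) once to the diagonal terms and twice to the others. Adding a name cannot increase Λ_x, and e^v ≤ 1 + ve^b/b. Hence

$$EZ^2\le\frac{e^b}{n}+\iint e^{v}\le1+\eta^2.$$

Since EZ = 1, the laws of S′ and A are within total variation distance η. The same holds for S, whose density is |A|/n.

**Step 3: thinning rarely changes goodness.** In each set with an overloaded server, designate one such server z(S). Deletions cannot lower the load of a surviving server. Thus, apart from repeats, S can be bad and S′ good only if z(S) is deleted. By (6) and (4), this has probability at most

$$\frac\theta n\,E\max_{z\in A}\sum_{x\in A}g(x,z)
\le\frac\theta n\Big(E\sum_{z\in A}\Big(\sum_{x\in A}g(x,z)\Big)^2\Big)^{1/2}
\le\theta\sqrt{\frac{4M^2+2M}{n}}\le\eta.$$

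By Step 2, the probabilities that S and S′ are good differ by at most 2η. Allowing for repeats, we obtain

$$\Pr(S\text{ good},\ S'\text{ bad})\le4\eta. \tag{7}$$

**Step 4: the gain in load is small.** Let W be n times the measure of keys j for which

- x ∈ B_j;
- A ∩ F_j = {y}, where y ∈ B_j and y ≺_j x;
- y is deleted.

These keys move from y to x. We have W ≤ 100, because W ≤ deg(x) and W = 0 for x ∈ H. If S and S′ are both good, then W ≤ λ − nL_x(S), and the right side is nonnegative whenever S is good.

Loads sum to one, so (6) gives E[nL_x(S); S good] = Pr(A good). Together with (7), this yields

$$E[W;\ S\text{ good}]\le\lambda\Pr(S\text{ good})-\Pr(A\text{ good})+400\eta\le\varepsilon+O(\eta). \tag{8}$$

**Step 5: the gain in load is large.** Applying (6) to y gives

$$E[W;\ S\text{ good}]=\theta n^2E_j\iint_{x,y\in B_j,\ y\prec_jx}g(x,y)\,\Pr(A\cap F_j=\emptyset,\ A+x+y\text{ good}). \tag{9}$$

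Let δ(x) = Pr(A good, A + x bad). On this event, either x ∈ A or x is the only overloaded server of A + x. By (6), ∫δ ≤ n/u + 1/n ≤ 2/n.

If A + x and A + y are good and x ≠ y, then A + x + y is good. The probability in (9) is therefore at least

$$e^{-1}-0.04-\delta(x)-\delta(y)\ \ge\ 0.3-\delta(x)-\delta(y).$$

The δ terms subtract at most ∫_{U∖H} deg·δ ≤ 200/n from (9). By symmetry of g, the condition y ≺_j x halves the remaining integral. Lemma 1, with β ≥ 1/2 and T_ω ≤ 2T, gives

$$E[W;\ S\text{ good}]\ge\frac{\theta}{1000\,T}-O(1/n).$$

Compare this with (8). Since θ/T ≥ n^{-0.3} and η = O(n^{-0.35}), we conclude that ε ≥ cθ/T. ∎

### 3.3. Mean-Square Imbalance

The next lemma holds for every scheme, however it is implemented. It says that balance limits how often pairs of names are favorites together. Define

$$\Gamma(x,y)=\Pr_j(x,y\in F_j).$$

For independent keys j and j′,

$$\|\Gamma\|^2:=\iint\Gamma^2=E_{j,j'}\,\nu(F_j\cap F_{j'})^2. \tag{10}$$

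**Lemma 2.** *For u ≥ n^5 and every seed,*

$$\|\Gamma\|^2\le\frac{C}{n^3}\Big(\sigma_\omega^2+\frac{\ln^2n}{n}\Big),\qquad \int\deg^2\le C(1+\sigma_\omega^2).$$

**Proof.** Draw x, y₁, …, y_{n−1} independently from ν, and let Φ = Pr_j(no y_i precedes x). When there are no repeats, Φ is the load of x. Therefore

$$s^2:=E(n\Phi-1)^2\le\sigma_\omega^2+n^4/u\le\sigma_\omega^2+1/n.$$

Let r_j(x) = ν{y : y ≺_j x}, and put

$$\varphi(x)=E_j(1-r_j(x))^{n-1},\qquad \kappa(x,y)=E_j\big[(1-r_j(x))^{n-2}\,1\{y\prec_jx\}\big].$$

Since φ(x) = E[Φ | x], the L² norm of nφ is at most 1 + s. A favorite has r_j(x) < 1/n, so deg ≤ e·nφ. This proves the second claim.

Next, E[Φ | x, y₁ = y] equals a function of x minus κ(x,y). Given x, the centered projections of Φ onto the independent variables y_i are orthogonal. Hence

$$(n-1)\,E_x\mathrm{Var}_y\,\kappa(x,y)\le E_x\mathrm{Var}(\Phi\mid x)\le s^2/n^2.$$

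To bound the mean of κ, split according to whether r_j(x) ≤ 4(ln n)/n:

$$\int\kappa(x,y)\,dy=E_j\big[r_j(x)(1-r_j(x))^{n-2}\big]\le\frac{8\ln n}{n}\varphi(x)+n^{-3}.$$

It follows that ∬κ² ≤ C(σ_ω² + (ln² n)/n)/n³.

Finally, Γ(x,y) ≤ e(κ(x,y) + κ(y,x)) for x ≠ y, and the diagonal contributes at most 1/u to ‖Γ‖². ∎

**Proof of Theorem 3.** At least half of the seeds have T_ω ≤ 2T. For such a seed, apply Lemma 1 with B_j = F_j. Since ‖g‖² ≤ ∬g ≤ 2M/n,

$$\frac{c}{n^2T}\le\iint\Gamma g\le\|\Gamma\|\sqrt{2M/n}.$$

Lemma 2 gives σ_ω² + (ln² n)/n ≥ c/(MT²). The second term on the left is negligible because MT² ≤ n^{3/5}. ∎

## 4. Resemblance Estimation

Let R = |S₁ ∩ S₂|/|S₁ ∪ S₂|. With k keys, the collision estimator is

$$\hat R=\frac1k\sum_{j=1}^k1\{h_j(S_1)=h_j(S_2)\}.$$

Restricting to orders loses nothing among exactly unbiased hashes that return a member of the set. Comparison with singletons shows that such a hash h(S) is uniform on S. For B ⊆ S, the event h(B) = h(S) is contained in the event h(S) ∈ B and has the same probability. So, almost surely, deleting unselected elements never changes the selection. Repeatedly removing the selected element from U then recovers an order.

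**Theorem 4.** *Let M, T ≤ n^{1/5}.*

*(a) For T ≥ 2, rotation with skipping with k independent keys is unbiased. If |S₁ ∪ S₂| = n, then*

$$\mathrm{Var}(\hat R)\le R(1-R)\Big(\frac1k+\frac{C}{nMT^2}\Big).$$

*(b) Let u ≥ n^5. For every k, every (M,T)-scheme at size n with k equally likely keys, and every 1 ≤ a < n, there are sets S₂ ⊂ S₁ of sizes a and n with*

$$E(\hat R-R)^2\ge\frac{c\,R(1-R)}{nMT^2}.$$

**Proof.** A collision occurs exactly when the first element of the union lies in the intersection. Fix the loads on an n-set S, and let B be a uniform subset of size Rn. The variance formula for sampling without replacement gives

$$E_B\Big(\sum_{x\in B}L_x(S)-R\Big)^2=\frac{R(1-R)\,\sigma^2(S)}{n-1}. \tag{11}$$

For (b), take S₁ = Q and S₂ = B. Then R̂ is the sum in (11). Apply Theorem 3 and choose a pair whose error is at least the average.

For (a), given the seed, kR̂ is binomial with success probability P = ∑_{x∈S₁∩S₂} L_x(S₁ ∪ S₂). The loads are exchangeable, so EP = R and Var(P) is the expectation of (11). Now Var(R̂) = R(1−R)/k + (1 − 1/k)Var(P), and Theorem 1 applies. ∎

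The original rotation has M = T = 1. Theorem 4 shows that a variance floor of order R(1−R)/n is unavoidable in the ring model when M and T are constants.

Within the stated range, matching the variance of k independent minwise hashes up to a constant factor is possible exactly when MT² = Ω(k/n). For example, for n ≤ k ≤ n^{7/5}, a set stored in O(n) space can supply any requested one of its k hashes with Θ(√(k/n)) probes, and no fewer.

## 5. Lookup Cost in Arbitrary Data Structures

The ring model does not cover bit packing or arbitrary encodings of the set. We now allow both. In the cell-probe model, an n-set is encoded in Mn cells of w ≥ log₂(Mn) bits. A lookup knows the seed and the key, and reads at most T cells adaptively.

**Theorem 5.** *Let u ≥ n^5. Suppose a scheme has such an implementation that always returns h_j(S), and let σ² = Eσ²(Q). Then*

$$\sigma+\frac{\ln n}{\sqrt n}\ \ge\ (CMw)^{-(T+1)}.$$

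For polylogarithmic M and w, a constant number of probes therefore forces σ ≥ 1/polylog(n). Reaching σ ≤ n^{−Ω(1)} requires Ω(log n / log log n) probes. The proof combines Lemma 2 with cell sampling (Panigrahy et al., 2010; Larsen, 2012).

**Proof.** Assume σ ≤ 1, and fix a seed with σ_ω ≤ σ. Let α > 0 be a small constant, chosen below.

Given Q, call a cell *popular* if more than a fraction Tw/(αn) of the keys read it. There are at most αn/w popular cells. Select all of them, and select each other cell independently with probability p = α/(Mw). The addresses and contents of the selected cells form a prefix-free message of expected length at most 6αn + 1 bits.

Call a key j *cleared* if its lookup reads only selected cells and returns a name outside F_j. Let V be the union of F_j over the cleared keys. The message determines V, and Q ∩ V = ∅. At most a fraction 2^{−nν(V)} of all n-sets avoid V. Comparing the entropy of Q with the message length gives

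$$E\,\nu(V)\le7\alpha. \tag{12}$$

Let e_j be the number of distinct unpopular cells read by key j. For an independent y drawn from ν, define

$$X=n\,E_j\big[p^{-e_j}\,1\{j\text{ is cleared},\ y\in F_j\}\big].$$

Then EX = Pr(Q ∩ F_j = ∅) ≥ 1/4, and X > 0 implies y ∈ V.

Expand X² over pairs of keys. If two lookups share no unpopular cell, their selections are independent. Otherwise their weights contribute an extra factor of at most p^{−T}. For every Q, two random keys share an unpopular cell with probability at most T²w/(αn). Cauchy–Schwarz, (10) and Lemma 2 give

$$EX^2\le\int\deg^2+p^{-T}n^2\|\Gamma\|\sqrt{\frac{T^2w}{\alpha n}}
\le C+C\,p^{-T}T\sqrt{w/\alpha}\,\Big(\sigma+\frac{\ln n}{\sqrt n}\Big),$$

where C does not depend on α.

If the last term were at most 1, then Eν(V) ≥ (EX)²/EX² ≥ 1/(16(C+1)). This contradicts (12) for a sufficiently small α. The last term therefore exceeds 1, and rearranging proves the theorem. ∎

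## 6. Conclusion

The variance floor of rotation and the uneven loads of consistent hashing have the same cause. Fast lookups force a key's favorite elements to be neighbors, and neighbors take load from each other. For M, T ≤ n^{1/5} and large universes, we have determined the size of this effect in the ring model up to constants. Rotation with skipping attains the optimum for both peak load and mean-square imbalance.

Two questions remain open. Our cell-probe bound decays exponentially in T, while our construction improves only polynomially in T, so the optimum for arbitrary encodings is unknown. Our construction is also analyzed with fully random hash functions, and we have not determined how much independence it needs.
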